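# Nearly Sharp Convergence Rates for Optimal Transport Priors via $L^q$ Stability of Brenier Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior mismatch of a Diffusion Model (DM) can be removed by the Optimal Transport (OT) map from the Gaussian to the noised data. We study how this map depends on the noise level $\sigma$. Let the data in $\mathbb R^n$ have finite fourth moment $R^4$, and let $\sigma\le R/\sqrt n$. We prove that the squared $L^2$ distance from this map to the OT map of the clean data is $O(\sigma Rn)$, up to a logarithmic factor. For every $n\ge2$, some finitely supported data distribution attains the order $\sigma Rn$ as $\sigma\to0$. When $\sigma^2$ is proportional to the diffusion time, the sharp exponent of the $L^2$ distance in that time is therefore $1/4$, whereas $\mathcal W_2$ stability gives at best $1/6$.

The proof rests on a general theorem. For a strongly log-concave source, or a log-concave source with bounded support, Brenier potentials are Lipschitz from $\mathcal W_q$ to $L^q$ for every $2\le q<\infty$. The constant is dimension-free, and the targets need only have finite second moments. For targets in a fixed ball, Brenier maps are consequently Hölder in $\mathcal W_q$ with exponent $q/(2q+2)$, which is sharp for the Gaussian source when $n\ge2$. The square-root estimate, which is false for $\mathcal W_2$, holds for $\mathcal W_\infty$ up to a logarithm.

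## 1. Introduction

A DM adds noise to the data until a time $T$ and generates by reversing this process. The reverse process usually starts from a Gaussian, although the forward process does not end at one. Wang et al. (2024) remove this mismatch by first applying the Brenier map from the Gaussian to the law at time $T$. We call this map the *OT prior*. With it, $T$ can be small and sampling can be fast.

Their analysis relates the OT prior to the probability flow at large times. Acceleration takes place at small times, where a different question arises: **how close is the accelerated sampler to the OT map onto the data?** Data may be discrete or multimodal, so that map is typically discontinuous, and a useful answer cannot assume any regularity.

The available tool is the quantitative stability of Brenier maps. Its optimal exponent in $\mathcal W_2$ was recently found to be $1/3$, disproving a conjectured square-root bound (OpenAI, 2026). Diffusion displaces the data by about $\sqrt T$, so this theory stops at $T^{1/6}$ (Tab. 1). However, the examples that force the exponent $1/3$ move only a tiny fraction of the mass. Gaussian noise moves all the mass by comparable amounts, and $\mathcal W_2$ does not record this difference.

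**Table 1.** Stability of Brenier maps in $L^2$ for irregular targets.

| Estimate | Hölder exponent | Exponent in $T$ it can yield |
|---|---|---|
| Mérigot et al. (2020) | $2/15$ | $1/15$ |
| Delalande & Mérigot (2023) | $1/6$ | $1/12$ |
| OpenAI (2026), Ruan (2026) | $1/3$, sharp in $\mathcal W_2$ | $1/6$ |
| This paper | $q/(2q+2)$, sharp in $\mathcal W_q$, $q\ge2$ | $1/4$, sharp, with a logarithmic loss |

Our contributions are as follows.

- For sources that are strongly log-concave, or log-concave with bounded support, we prove dimension-free $\mathcal W_q$-to-$L^q$ Lipschitz stability of Brenier potentials for all $2\le q<\infty$ (Theorem 3.1).
- For these sources and bounded targets, we obtain the map exponent $q/(2q+2)$, and a square-root bound with a logarithmic loss in $\mathcal W_\infty$ (Theorem 3.2). The exponents are optimal for the Gaussian source in dimension at least two (Proposition 4.1).
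- For data with a finite fourth moment, we bound the small-noise error of the OT prior and of the accelerated sampler with exact scores (Theorem 3.4, Corollary 3.5). For $n\ge2$, the bound is sharp as $\sigma\to0$ in the noise level, the data scale and the dimension, up to a logarithm (Theorem 4.2).

All proofs are in the appendices.

## 2. Preliminaries and Related Works

### 2.1. Static Optimal Transport

Let $\gamma=\mathcal N(0,I_n)$. Write $\mathcal W_q(\mu,\nu)=\inf\big\||X-X'|\big\|_{L^q}$, with the infimum over all couplings of $\mu$ and $\nu$. The letters $c,C,C_0$ denote positive universal constants.

**Assumption 2.1.** The source $\rho$ is a probability density on $\mathbb R^n$, and for some $K>0$ one of the following holds:

- **(a)** $\rho(z)e^{|z|^2/(2K^2)}$ is log-concave;
- **(b)** $\rho$ is log-concave and supported in a ball of radius $K/3$.

The Gaussian satisfies (a) with $K=1$, and uniform measures on convex bodies satisfy (b). We write $P_\rho=|D\rho|(\mathbb R^n)$ for the total variation of the density. It is finite for log-concave $\rho$, and $P_\gamma\le\sqrt n$.

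For $\mu$ with finite second moment, there is a convex function $u_\mu$ with $(\nabla u_\mu)_\#\rho=\mu$. Its gradient is unique $\rho$-a.e. (Brenier, 1991; McCann, 1995). Log-concave measures satisfy a Poincaré inequality, so $u_\mu\in L^2(\rho)$. We normalize it by $\int u_\mu\,d\rho=0$.

### 2.2. Diffusion Models and Probability Flow

The forward SDE $dx=-\beta(t)x\,dt+\omega(t)\,dB_t$, started from $X\sim\mu$, has the marginals of
$$\alpha_t(X+\sigma_tW),\qquad \alpha_t=e^{-\int_0^t\beta},\qquad \sigma_t^2=\int_0^t\omega^2/\alpha^2,$$
where $W\sim\gamma$ is independent of $X$. For continuous coefficients with $\omega(0)>0$, we have $\sigma_T\asymp\sqrt T$ and $\alpha_T=1+O(T)$ as $T\to0$.

We remove the factor $\alpha_t$ and use $\sigma$ as time. Put $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$, and let $u_\sigma$ be its Brenier potential for the source $\gamma$. The OT prior is $\alpha_T\nabla u_{\sigma_T}$. The probability flow (Song et al., 2021) becomes
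$$\frac{dy}{d\sigma}=\mathbb E[W\mid X+\sigma W=y].\tag{1}$$

### 2.3. Related Works

**DMs and OT.** OT priors appear in Li et al. (2023) and Wang et al. (2024). Khrulkov et al. (2023) conjectured that the probability flow is itself an OT map, and Lavenant & Santambrogio (2022) gave a counterexample. Zhang et al. (2023) proved optimality for finitely many collinear data points. We use no optimality property of (1).

**Stability of Brenier maps.** Square-root stability is classical when one of the two maps is Lipschitz (Gigli, 2011). Tab. 1 summarizes the progress without this assumption. The closest works are OpenAI (2026), Ruan (2026) and Letrouit & Manole (2026), on sharp stability of maps and potentials. Wang & Wang (2026) also study the dimension dependence for Gaussian sources. The case $q=2$ of Theorems 3.1 and 3.2 belongs to this line of work, and we do not claim it as new. To our knowledge, the estimates for $q>2$ are new, and no exponent above $1/3$ was known for arbitrary bounded targets in any $\mathcal W_q$.

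**Borrowed techniques.** Linearizing the Monge–Ampère equation along a curve of measures goes back at least to Loeper (2005). Lemma A.1 is a Bochner–Reilly computation; see Kolesnikov (2014) for the Hessian geometry behind it. The idea of replacing the Calderón–Zygmund decomposition by an obstacle problem comes from the work of Ouyang, Spector & Stockdale (2026) on Riesz transforms. The $L^1$ bound that it uses is of the type in Brezis & Strauss (1973). Lemma C.1 is a variant of an interpolation inequality of Delalande & Mérigot (2023).

## 3. Stability of the OT Prior

### 3.1. Methodology

Suppose that the target moves with velocity $V$, and put $A=(D^2u)^{-1}$. The derivative $\dot u$ of the potential satisfies
$$\int h\,\dot u\,d\rho=\int \mathcal Rh\cdot V(\nabla u)\,d\rho .$$
Here $\mathcal Rh=A\nabla g$, where $g$ solves $-\rho^{-1}\operatorname{div}(\rho A\nabla g)=h$ for $h$ of mean zero. An $L^q$ estimate for $\dot u$ is thus an estimate for $\mathcal R$ on the dual space.

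For arbitrary targets, $A$ has no uniform ellipticity bounds, so singular integral theory gives no uniform estimate. We use three properties that survive:

1. Log-concavity of the source bounds $\mathcal R$ on $L^2$, whatever $u$ is.
2. The equation has a comparison principle. An obstacle problem therefore splits $h$ into a bounded part and a part whose potential $g$ has small support.
3. The field $A\nabla g$ vanishes almost everywhere outside that support.

Together they give a weak type $(1,1)$ bound for $\mathcal R$ that is independent of the target and the dimension.

### 3.2. Theoretical Analysis

**Theorem 3.1** (Proof in Appendix B). *Under Assumption 2.1, for all $\mu,\nu$ with finite second moments and all $2\le q<\infty$,*
$$\|u_\mu-u_\nu\|_{L^q(\rho)}\le C_0\,qK\,\mathcal W_q(\mu,\nu).\tag{2}$$

The gain in integrability prevents the difference of the potentials from concentrating near the discontinuities of the maps. This improves the stability of the maps themselves.

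**Theorem 3.2** (Proof in Appendix C). *Under Assumption 2.1, let $\mu,\nu$ be supported in $\{|x|\le R\}$. For $2\le q<\infty$,*
$$\|\nabla u_\mu-\nabla u_\nu\|_{L^2(\rho)}^2\le CR^2\left(\frac{qKP_\rho\,\mathcal W_q(\mu,\nu)}{R}\right)^{\frac q{q+1}}.\tag{3}$$
*If $\delta=\mathcal W_\infty(\mu,\nu)>0$, then*
$$\|\nabla u_\mu-\nabla u_\nu\|_{L^2(\rho)}^2\le CRKP_\rho\,\delta\left(2+\log_+\frac{R}{KP_\rho\delta}\right).\tag{4}$$

**Remark 3.3.** By (4), rounding any bounded target to a grid of mesh $\delta$ changes its Brenier map by $O(\sqrt{\delta\log(1/\delta)})$ in $L^2(\rho)$. This applies to semi-discrete solvers without any density or connectedness assumption on the target.

### 3.3. Applied to Accelerated Generation for DMs

**Theorem 3.4** (Proof in Appendix C). *Let $R=(\int|x|^4d\mu)^{1/4}\in(0,\infty)$ and $0\le\sigma<\sigma'\le R/\sqrt n$. Put $\Delta=\sigma'-\sigma$ and $\Lambda=2+\log_+\frac{R}{n\Delta}$. Then*
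$$\|\nabla u_{\sigma'}-\nabla u_\sigma\|_{L^2(\gamma)}^2\le C\,\Delta R\,\big(n+\sqrt{n\Lambda}\big)\,\Lambda .\tag{5}$$

Taking $\sigma=0$ and $\sigma'\asymp\sqrt T$ shows that the OT prior converges to $\nabla u_0$ at rate $T^{1/4}\log^{3/4}(1/T)$. The next corollary covers the full sampler and the semi-discrete prior computed in Algorithm 1 of Wang et al. (2024).

**Corollary 3.5** (Proof in Appendix C). *Let $R$ be as above, and let $0<\sigma\le R/\sqrt n$.*

1. *Draw $Z\sim\gamma$. Run either (1) or the exact reverse SDE from $\nabla u_\sigma(Z)$ down to noise level $0$, and call the output $\widehat X$. Then $\widehat X\sim\mu$ and*
$$\Big|\,\|\widehat X-\nabla u_0(Z)\|_{L^2}-\|\nabla u_\sigma-\nabla u_0\|_{L^2(\gamma)}\Big|\le\sigma\sqrt n .$$
2. *Let $\mu=\frac1N\sum_i\delta_{x_i}$ and $\nu=\frac1N\sum_i\delta_{x_i+\sigma W_i}$, with independent $W_i\sim\gamma$. Then $\mathbb E\|\nabla u_\nu-\nabla u_\mu\|_{L^2(\gamma)}^2$ is at most the right side of (5) with $\Delta=\sigma$.*

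The second bound depends on neither $N$ nor the distances between the training points.

### 3.4. Extended Discussion

We do not know whether the logarithms in (4) and (5) are necessary. For the Gaussian source, translating a point mass shows that the constant in (2) must grow at least like $\sqrt q$; our bound grows like $q$. The method does not cover $q<2$. Errors from learned scores and from time discretization are not considered.

## 4. Extremal Examples

This section shows that the exponents above cannot be improved. The first example adapts to $\mathcal W_q$ the three-atom constructions used for $\mathcal W_2$ by OpenAI (2026) and Ruan (2026).

**Proposition 4.1** (Proof in Appendix D). *Let $\rho=\gamma$ and $n\ge2$. For $0<\varepsilon\le\frac12$, there are three-atom measures $\mu,\nu$ in the unit ball such that, for all $2\le q\le\infty$,*
$$\mathcal W_q(\mu,\nu)\le\varepsilon^{1+1/q},\qquad\|\nabla u_\mu-\nabla u_\nu\|^2_{L^2(\gamma)}\ge c\,\varepsilon .$$

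Gaussian smoothing is a special perturbation, so it needs a separate lower bound.

**Theorem 4.2** (Proof in Appendix D). *For every $n\ge2$ and $R>0$, there is a finitely supported probability measure $\mu$ in $\{|x|\le R\}$ such that*
$$\liminf_{\sigma\to0}\ \frac1\sigma\|\nabla u_\sigma-\nabla u_0\|^2_{L^2(\gamma)}\ge c\,Rn .$$
*For $n=2$, three atoms suffice.*

By Corollary 3.5, the accelerated sampler obeys the same lower bound. Noise moves each data point by about $\sigma\sqrt n$, but it also shifts the walls between Laguerre cells. A fraction of order $\sigma$ of the seeds then changes its training point.

## 5. Conclusion

For Gaussian and other sources satisfying Assumption 2.1, Brenier potentials are Lipschitz from $\mathcal W_q$ to $L^q$ for every finite $q\ge2$. For bounded targets, this moves the stability exponent of Brenier maps from $1/3$ towards $1/2$ as $q$ grows. For DMs with a finite fourth data moment, it determines the worst-case small-noise error of the OT prior up to a logarithm. An $L^\infty$ version of (2) for bounded sources would remove the logarithm from (4), and is left open.

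## Appendix A. The Linearized Problem

In this appendix, $\Omega$ is an open ball with outer normal $\mathbf n$. The source is a probability density $\rho=e^{-U}$ on $\Omega$, with $U$ smooth and convex on $\overline\Omega$. We assume either that $D^2U\ge K^{-2}I$, or that $\Omega$ has radius $K/3$. All norms are taken with respect to $\rho$.

Let $u\in C^\infty(\overline\Omega)$ satisfy $H=D^2u>0$ on $\overline\Omega$, and put $A=H^{-1}$. For $h\in L^2$ with mean $\bar h$, let $g\in H^1(\Omega)$ solve
$$\int A\nabla g\cdot\nabla v\,d\rho=\int(h-\bar h)v\,d\rho\qquad\text{for all }v\in H^1(\Omega),\tag{6}$$
and define $\mathcal Rh=A\nabla g$. This is a bounded linear operator on $L^2$.

Write $\operatorname{div}_\rho\xi=\operatorname{div}\xi-\nabla U\cdot\xi$. If $h$ is smooth on $\overline\Omega$, elliptic regularity shows that $\xi=\mathcal Rh$ is smooth on $\overline\Omega$, with
$$-\operatorname{div}_\rho\xi=h-\bar h\ \text{ in }\Omega,\qquad \xi\cdot\mathbf n=0\ \text{ on }\partial\Omega.$$

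**Lemma A.1.** $\|\mathcal Rh\|_2\le K\|h\|_2$.

*Proof.* We may assume that $h$ is smooth and $\bar h=0$. Write $g=G\circ\nabla u$. Then $\xi=\mathcal Rh=\nabla G\circ\nabla u$, so $D\xi=(D^2G\circ\nabla u)H$. This matrix is similar to a symmetric matrix, and hence $\operatorname{tr}((D\xi)^2)\ge0$. Therefore
$$Q:=\operatorname{tr}((D\xi)^2)+D^2U(\xi,\xi)\ge D^2U(\xi,\xi)\ge0.$$
Direct differentiation gives
$$\operatorname{div}_\rho\big((D\xi)\xi-\xi\operatorname{div}_\rho\xi\big)=Q-h^2.\tag{7}$$

Let $z_0$ be the center of $\Omega$. On $\partial\Omega$ we have $\xi\cdot(z-z_0)=0$. Differentiating this along the tangent vector $\xi$ gives $\mathbf n\cdot(D\xi)\xi\le0$. Also, for smooth $\varphi$,
$$\int\nabla\varphi\cdot(D\xi)\xi\,d\rho=\int(\nabla\varphi\cdot\xi)h\,d\rho-\int D^2\varphi(\xi,\xi)\,d\rho .$$
Multiplying (7) by $\varphi\ge0$ and integrating by parts thus yields
$$\int\varphi Q\,d\rho-\int D^2\varphi(\xi,\xi)\,d\rho\le\int\varphi h^2d\rho-2\int(\nabla\varphi\cdot\xi)h\,d\rho.$$

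If $D^2U\ge K^{-2}I$, take $\varphi=1$. If $\Omega$ has radius $r=K/3$, take $\varphi=(r^2-|z-z_0|^2)/2$. This gives
$$\|\xi\|_2^2\le\tfrac12r^2\|h\|_2^2+2r\|\xi\|_2\|h\|_2,$$
and so $\|\xi\|_2\le3r\|h\|_2$. ∎

**Lemma A.2.** *For $h\in L^2$ and $\lambda>0$,*
$$\rho(|\mathcal Rh|>K\lambda)\le2\|h\|_1/\lambda.$$

*Proof.* We may assume $\lambda>\|h\|_1$, so that $\lambda>|\bar h|$. Let $\tau(t)=\max(-1,\min(t,1))$. For $0<\varepsilon\le1$, put
$$\Theta_\varepsilon(t)=\lambda\int_0^t\tau(s/\varepsilon)\,ds\ \ge\ \lambda|t|-\lambda\varepsilon/2 .$$
Consider the convex functional
$$\mathcal E_\varepsilon(g)=\int\Big(\tfrac12A\nabla g\cdot\nabla g+\Theta_\varepsilon(g)-hg\Big)d\rho\qquad\text{on }H^1(\Omega).$$
By the Poincaré inequality, there are constants $c_1,c_2>0$, independent of $\varepsilon$, with
$$\mathcal E_\varepsilon(g)\ge c_1\|\nabla g\|_2^2-c_2\|\nabla g\|_2+(\lambda-|\bar h|)|\bar g|-\lambda/2 .$$
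Since $\mathcal E_\varepsilon(0)=0$, minimizers $g_\varepsilon$ exist and are bounded in $H^1$. With $b_\varepsilon=\lambda\tau(g_\varepsilon/\varepsilon)$, they satisfy
$$\int A\nabla g_\varepsilon\cdot\nabla v\,d\rho=\int(h-b_\varepsilon)v\,d\rho\qquad\text{for all }v\in H^1(\Omega).\tag{8}$$
In particular, $A\nabla g_\varepsilon=\mathcal Rh-\mathcal Rb_\varepsilon$.

Test (8) with $v=\tau(g_\varepsilon/t)$. The left side is nonnegative, so letting $t\downarrow0$ gives $\|b_\varepsilon\|_1\le\|h\|_1$. We have $|b_\varepsilon|\le\lambda$, with equality where $|g_\varepsilon|\ge\varepsilon$. Hence
$$\|b_\varepsilon\|_2^2\le\lambda\|h\|_1,\qquad\rho(|g_\varepsilon|\ge\varepsilon)\le\|h\|_1/\lambda .$$

Along a sequence $\varepsilon\to0$, we have $g_\varepsilon\to g$ weakly in $H^1$ and almost everywhere, and $b_\varepsilon\to b$ weakly in $L^2$. By weak lower semicontinuity and Fatou's lemma,
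$$\mathcal Rh=\mathcal Rb+A\nabla g,\qquad\|b\|_2^2\le\lambda\|h\|_1,\qquad\rho(g\ne0)\le\|h\|_1/\lambda .$$
The gradient of an $H^1$ function vanishes almost everywhere on its zero set. Thus $\mathcal Rh=\mathcal Rb$ almost everywhere on $\{g=0\}$. Lemma A.1 and Chebyshev's inequality now give
$$\rho(|\mathcal Rh|>K\lambda)\le\rho(g\ne0)+\frac{\|b\|_2^2}{\lambda^2}\le\frac{2\|h\|_1}{\lambda}.\qquad∎$$

**Lemma A.3.** *For $h\in L^2$, $2\le q<\infty$ and $q'=q/(q-1)$,*
$$\|\mathcal Rh\|_{q'}\le C_0qK\|h\|_{q'}.$$

*Proof.* Split $h$ at height $\lambda$ and apply the two lemmas:
$$\rho(|\mathcal Rh|>2K\lambda)\le\frac2\lambda\int_{|h|>\lambda}|h|\,d\rho+\frac1{\lambda^2}\int_{|h|\le\lambda}h^2d\rho .$$
For $q\ge3$, integration against $q'\lambda^{q'-1}d\lambda$ gives
$$\|\mathcal Rh\|_{q'}^{q'}\le(2K)^{q'}\Big(2q+\frac{q'}{2-q'}\Big)\|h\|_{q'}^{q'}\le(2K)^{q'}\,3q\,\|h\|_{q'}^{q'}.$$
The operator norm is therefore at most $6qK$. For $2\le q<3$, apply the Riesz–Thorin theorem between the exponents $3/2$ and $2$. Its Hilbert-valued form has constants independent of $n$. ∎

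## Appendix B. Proof of Theorem 3.1

Assume $\mathcal W_q(\mu,\nu)<\infty$, and let $(X,X')$ be an optimal coupling. In Steps 1–3, suppose that $X,X'$ are bounded and that $\rho$ is as in Appendix A.

**Step 1: a smooth path of targets.** Put $X_s=(1-s)X+sX'$. For $0<\eta<1$, let $k_\eta$ be a smooth probability density supported in $\{|y|\le\eta\}$. Fix a ball $B=\{|y|<r_B\}$ with $r_B>2+\sup_{s\in[0,1]}\|X_s\|_\infty$. On $B$, define
$$p_s(y)=(1-\eta)\,\mathbb E\,k_\eta(y-X_s)+\frac\eta{|B|},\qquad
V_s(y)=\frac{(1-\eta)\,\mathbb E[(X'-X)k_\eta(y-X_s)]}{p_s(y)}.$$
These functions are smooth in $(s,y)$. Near $\partial B$, $p_s$ is constant and $V_s$ vanishes; we extend $p_s$ by that constant. By differentiation and Jensen's inequality,
$$\partial_sp_s+\operatorname{div}(p_sV_s)=0,\qquad\int_B|V_s|^qp_s\le\mathbb E|X'-X|^q.\tag{9}$$

**Step 2: differentiability of the potentials.** We use the following regularity theorem (Caffarelli, 1996; Urbas, 1997). For smooth positive densities on two closed balls, the Brenier potential is smooth up to the boundary, its Hessian is positive definite there, and its gradient is a diffeomorphism between the closed balls.

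Let $v_s$ be the normalized potential from $\rho$ to $p_s$. The pair $(v,\kappa)=(v_s,0)$ solves
$$\log\det D^2v+\log p_s(\nabla v)-\log\rho=\kappa\ \text{ in }\Omega,\qquad|\nabla v|^2=r_B^2\ \text{ on }\partial\Omega,\qquad\int v\,d\rho=0 .$$
Put $A=(D^2v_s)^{-1}$. The cofactor matrix of $D^2v_s$ is divergence free, so the linearization of the first equation is
$$(w,\kappa')\mapsto\operatorname{div}_\rho(A\nabla w)-\kappa'.$$
On $\partial\Omega$, the vector $D^2v_s\nabla v_s=\frac12\nabla|\nabla v_s|^2$ is a positive multiple of $\mathbf n$. The linearized boundary operator is therefore a smooth positive multiple of $A\nabla w\cdot\mathbf n$.

By Schauder theory for this Neumann problem, the linearized system is an isomorphism
$$C^{2,1/2}(\overline\Omega)\times\mathbb R\to C^{0,1/2}(\overline\Omega)\times C^{1,1/2}(\partial\Omega)\times\mathbb R,$$
where $\kappa'$ absorbs the compatibility condition. The implicit function theorem gives a local $C^1$ curve of solutions. They are uniformly convex, and their gradients map $\Omega$ onto $B$. Equality of masses forces $\kappa=0$, and uniqueness identifies them with the $v_s$. Thus $s\mapsto v_s$ is $C^1$ with values in $C^{2,1/2}(\overline\Omega)$.

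**Step 3: duality.** Fix $s$ and a smooth $h$. Solve (6) with $u=v_s$, and write $g=G\circ\nabla v_s$, so that $\mathcal Rh=\nabla G\circ\nabla v_s$. Keeping $G$ fixed, differentiate
$$\int G(\nabla v_t)\,d\rho=\int_B G\,p_t$$
at $t=s$. By (9),
$$\int\mathcal Rh\cdot\nabla\dot v_s\,d\rho=\int\mathcal Rh\cdot V_s(\nabla v_s)\,d\rho .$$
Since $\dot v_s$ has mean zero, (6) shows that the left side equals $\int h\dot v_s\,d\rho$. Hölder's inequality, Lemma A.3 and (9) give $\|\dot v_s\|_q\le C_0qK\mathcal W_q(\mu,\nu)$. Integrating in $s$,
$$\|v_1-v_0\|_{L^q(\rho)}\le C_0qK\,\mathcal W_q(\mu,\nu).\tag{10}$$

**Step 4: general sources.** Let $\rho$ satisfy Assumption 2.1, and keep $X,X'$ bounded. Put
$$\rho_\eta\propto\big(\rho*\mathcal N(0,\eta^2I)\big)\mathbf 1_\Omega .$$
In case (a), take $\Omega=\{|z|<1/\eta\}$. In case (b), take the ball of radius $K/3$ that contains the support. Convolution preserves log-concavity, and in case (a) it changes $K$ to $\sqrt{K^2+\eta^2}$. Hence (10) applies to $\rho_\eta$, with a constant that tends to $C_0qK$ as $\eta\to0$.

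Extend the two potentials to convex $r_B$-Lipschitz functions on $\mathbb R^n$. The densities $\rho_\eta$ converge to $\rho$ in $L^1$ and have bounded second moments. Along a subsequence, the potentials therefore converge locally uniformly to convex functions of $\rho$-mean zero, and their gradients converge almost everywhere. The limiting gradients push $\rho$ to $\mu$ and $\nu$, so the limits are $u_\mu$ and $u_\nu$. Fatou's lemma gives (2) for bounded targets.

**Step 5: general targets.** Multiply both $X$ and $X'$ by $\mathbf 1_{\{|X|,|X'|\le m\}}$. This does not increase $|X-X'|$, and the new laws converge to $\mu,\nu$ in $\mathcal W_2$ as $m\to\infty$.

Their Brenier maps converge in $\rho$-probability (Villani, 2009, Corollary 5.23). Their second moments also converge, so the maps converge in $L^2(\rho)$. By the Poincaré inequality, the normalized potentials converge in $L^2(\rho)$. Fatou's lemma completes the proof. ∎

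## Appendix C. From Potentials to Maps

**Lemma C.1.** *Let $u,v$ be finite convex functions on $\mathbb R^n$, let $f=v-u$, and let $t>0$.*

1. *If $u,v$ are $R$-Lipschitz, then $\int_{|f|<t}|\nabla f|^2d\rho\le4tRP_\rho$.*
2. *In general, $\int_{|f|<t}|\nabla f|^2d\gamma\le2t\sqrt n\,\big(\|\nabla u\|_{L^2(\gamma)}+\|\nabla v\|_{L^2(\gamma)}\big)$.*

*Proof.* First let $u,v$ be smooth and Lipschitz. Convexity gives $|\Delta f|\le\Delta u+\Delta v$. Integration by parts gives
$$\int(\Delta u+\Delta v)\,d\rho\le\int(|\nabla u|+|\nabla v|)\,d|D\rho| .$$
With $f_t=\max(-t,\min(f,t))$, we obtain
$$\int_{|f|<t}|\nabla f|^2d\rho=-\int f_t\Delta f\,d\rho-\int f_t\nabla f\cdot dD\rho\le2t\int(|\nabla u|+|\nabla v|)\,d|D\rho| .$$
For the Gaussian, $d|D\gamma|=|z|\,d\gamma$, and we apply the Cauchy–Schwarz inequality. Mollification and Fatou's lemma give both claims for Lipschitz functions.

For general $u$ in the second claim, use $u^m(z)=\inf_y\{u(y)+m|z-y|\}$ for large $m$. This function is convex and $m$-Lipschitz. It agrees with $u$ on any given compact set once $m$ is large, and $|\nabla u^m|\le|\nabla u|$ almost everywhere. Treat $v$ in the same way and let $m\to\infty$. ∎

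**Proof of Theorem 3.2.** Choose convex $R$-Lipschitz extensions of the potentials. Put $f=u_\nu-u_\mu$ and $M=C_0qK\mathcal W_q(\mu,\nu)$, which we may assume is positive. By Theorem 3.1, Markov's inequality and Lemma C.1,
$$\int|\nabla f|^2d\rho\le4tRP_\rho+4R^2(M/t)^q .$$
Set $x=P_\rho M/R$ and $t=(R/P_\rho)x^{q/(q+1)}$. The right side becomes $8R^2x^{q/(q+1)}$, which proves (3).

For (4), put $y=KP_\rho\delta/R$ and take $q=2+\log_+(1/y)$. Then $\mathcal W_q\le\delta$ and $(qy)^{q/(q+1)}\le e\,qy$. ∎

**Proof of Theorem 3.4.** Gaussian integration by parts gives $\mathbb E|W|^q=(n+q-2)\mathbb E|W|^{q-2}$. Hence $\||W|\|_{L^q}\le\sqrt n+\sqrt q$ for $q\ge2$. Coupling $X+\sigma W$ with $X+\sigma'W$ yields
$$\mathcal W_q(\mu_\sigma,\mu_{\sigma'})\le\Delta(\sqrt n+\sqrt q).$$
Since $\mathbb E|W|^4\le3n^2$ and $\sigma'\le R/\sqrt n$, both $\nabla u_\sigma$ and $\nabla u_{\sigma'}$ have $L^4(\gamma)$ norm at most $3R$.

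Let $f=u_{\sigma'}-u_\sigma$, $q=2\Lambda$ and $t=eC_0q\Delta(\sqrt n+\sqrt q)$. Theorem 3.1 gives $\gamma(|f|\ge t)\le e^{-2\Lambda}$. By Lemma C.1 and the Cauchy–Schwarz inequality,
$$\int|\nabla f|^2d\gamma\le12\,tR\sqrt n+36R^2e^{-\Lambda}.$$
Since $e^{-\Lambda}\le n\Delta/R$, this proves (5). ∎

**Proof of Corollary 3.5.** For the reverse SDE, the pair $(\widehat X,\nabla u_\sigma(Z))$ has the law of $(X,X+\sigma W)$. For the flow (1), the marginal at level $s$ is $\mu_s$, and the velocity has $L^2$ norm at most $\sqrt n$ by Jensen's inequality. The flow therefore converges in $L^2$ as $s\to0$, to a limit with law $\mu$. In both cases $\|\widehat X-\nabla u_\sigma(Z)\|_{L^2}\le\sigma\sqrt n$, and the first claim follows from the triangle inequality.

For the second claim, matching $x_i$ with $x_i+\sigma W_i$ gives
$$\mathbb E\,\mathcal W_q^q(\mu,\nu)\le\sigma^q(\sqrt n+\sqrt q)^q,\qquad\mathbb E\int|\nabla u_\nu|^4d\gamma\le(3R)^4 .$$
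Apply Theorem 3.1 and Lemma C.1 for each realization of the $W_i$. The proof of Theorem 3.4 then goes through with all integrals taken jointly over the $W_i$ and $z$. ∎

## Appendix D. Lower Bounds

**Proof of Proposition 4.1.** Put
$$u(z)=\max(|z_1|,\varepsilon),\qquad v(z)=\max(|z_1|,b+\varepsilon z_2).$$
Choose $b$ by continuity so that
$$\gamma(|z_1|<b+\varepsilon z_2)=\gamma(|z_1|<\varepsilon)=:m\le\varepsilon .$$
Let $\mu=(\nabla u)_\#\gamma$ and $\nu=(\nabla v)_\#\gamma$. Both give mass $(1-m)/2$ to each of $\pm e_1$. The remaining mass lies at $0$ for $\mu$ and at $\varepsilon e_2$ for $\nu$. Thus $\mathcal W_q(\mu,\nu)\le\varepsilon^{1+1/q}$.

If $b\ge\varepsilon$, then $|\nabla u-\nabla v|\ge1$ on $\{\varepsilon<|z_1|<2\varepsilon,\ z_2>1\}$. If $b<\varepsilon$, the same holds on $\{0<|z_1|<\varepsilon,\ z_2<-1\}$. Each set has Gaussian measure at least $c\varepsilon$. ∎

**Proof of Theorem 4.2.**

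**Step 1: the data.** Let $k=\lfloor n/2\rfloor$, and write $z=(z',z'',z''')\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{n-2k}$. Put $r=R/(2\sqrt k)$. Call $\epsilon\in\{\pm1\}^k$ *odd* if $\prod_i\epsilon_i=-1$, and *even* otherwise. For $0<a<r$, let $\mu^a$ be the law of
$$\big(r\epsilon,\ a\,\mathbf 1_{\{\epsilon\text{ odd}\}}\,\epsilon',\ 0\big),$$
where $\epsilon,\epsilon'$ are independent and uniform on $\{\pm1\}^k$. Its atoms lie in $\{|x|\le R\}$ and are at least $2a$ apart. There are three of them when $n=2$.

Let $\mathcal G$ be the group that changes an even number of signs of $z'$ and arbitrary signs of $z''$. It preserves $\gamma$ and $\mu^a$. It acts transitively on the even atoms, and also on the odd atoms.

Put $s(z')=2r\min_i|z_i'|\prod_i\operatorname{sign}z_i'$. Let $c_a$ be the median of $a\|z''\|_1-s(z')$ under $\gamma$. Up to an additive constant, the Brenier potential of $\mu^a$ is
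$$u_0^a(z)=\max_\epsilon\Big\{r\,\epsilon\cdot z'+\mathbf 1_{\{\epsilon\text{ odd}\}}\big(a\|z''\|_1-c_a\big)\Big\}.$$
Indeed, an odd $\epsilon$ attains the maximum when $a\|z''\|_1-s(z')>c_a$, which has probability $1/2$. Symmetry then gives each atom its correct mass.

The unique median of $s$ is zero, so $c_a\to0$ as $a\to0$. Let $O_\epsilon$ denote the open orthant with signs $\epsilon$. The *limit cells* are
$$O_\epsilon\times\mathbb R^{n-k}\quad(\epsilon\text{ even}),\qquad O_\epsilon\times O_{\epsilon'}\times\mathbb R^{n-2k}\quad(\epsilon\text{ odd}).$$
They label the atoms, and each has the same mass as its atom. On any compact subset of a limit cell, $\nabla u_0^a$ equals the corresponding atom once $a$ is small.

**Step 2: a blow-up sequence.** Fix $\kappa>0$. Suppose that, for arbitrarily small $a$,
$$\liminf_{\sigma\to0}\sigma^{-1}\|\nabla u_\sigma^a-\nabla u_0^a\|^2_{L^2(\gamma)}<\kappa .$$
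It suffices to show that this forces $\kappa\ge cRn$.

Choose $a_j\to0$ and $0<\sigma_j\le a_j^3$ such that the squared norm is at most $\kappa\sigma_j$. Using normalized potentials, put
$$f_j=\big(u^{a_j}_{\sigma_j}-u_0^{a_j}\big)/\sigma_j .$$
Let $Z\sim\gamma$. On an enlarged probability space, write
$$\nabla u^{a_j}_{\sigma_j}(Z)=X_j+\sigma_jW_j,$$
where $X_j\sim\mu^{a_j}$ and $W_j\sim\gamma$ are independent of each other. With $D_j=X_j-\nabla u_0^{a_j}(Z)$, we have
$$\nabla f_j(Z)=W_j+D_j/\sigma_j,\qquad\mathbb E|D_j|^2\le2\kappa\sigma_j+2n\sigma_j^2.\tag{11}$$
The separation of the atoms gives $\mathbb P(D_j\ne0)\le\mathbb E|D_j|^2/(4a_j^2)\to0$.

**Step 3: the limit in each cell.** By Theorem 3.1, the $f_j$ are bounded in $L^2(\gamma)$. They are eventually convex on each compact convex subset of a limit cell. A subsequence therefore converges locally uniformly on every cell to a function $f$ that is convex there, and the gradients converge almost everywhere.

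With probability tending to one, $X_j$ is the atom that labels the cell of $Z$, and $\nabla f_j(Z)=W_j$. Since $X_j$ and $W_j$ are independent, $\nabla f$ pushes the Gaussian conditioned on any one cell to $\gamma$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
$$\psi(t)=\int_0^t\Phi^{-1}(2\Phi(x)-1)\,dx,\qquad t\ge0 .$$
The derivative $\psi'$ is the increasing map from the half-normal law to the normal law. Each cell is a product of lines and half-lines. Uniqueness of Brenier maps thus gives
$$f(z)=\sum_{i\le k}\psi(|z_i'|)+\frac{|z'''|^2}2+
\begin{cases}
\frac12|z''|^2+b_0&\text{on even cells},\\[2pt]
\sum_{i\le k}\psi(|z_i''|)+b_1&\text{on odd cells}.
\end{cases}$$
Only two constants $b_0,b_1$ occur, because every $f_j$ is $\mathcal G$-invariant.

Changing the sign of one coordinate $z_i'$ changes the parity of the cell. It therefore changes $f$ by $\pm J(z'')$, where
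$$J(z'')=\sum_{i\le k}\chi(z_i'')+b_1-b_0,\qquad\chi(t)=\psi(|t|)-t^2/2 .$$
The function $\chi$ is not constant and has at most quadratic growth. Let $S$ be the difference of two independent copies of $J(Z'')$. Then $\mathbb ES^2\ge ck$ and $\mathbb ES^4\le Ck^2$. By Hölder's inequality,
$$\mathbb E|J(Z'')|\ge\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge c\sqrt k.\tag{12}$$

**Step 4: the cost of the jumps.** Fix $i\le k$ and $\theta>0$. Integrate $\partial_if_j$ along the segments from $z_i'=-\theta$ to $z_i'=\theta$. Fatou's lemma in the other variables gives
$$\liminf_j\mathbb E\big[|\partial_if_j(Z)|\,\mathbf 1_{\{|Z_i'|<\theta\}}\big]\ge\phi(\theta)\,\mathbb E|J(Z'')| .$$
In the decomposition (11), the term $W_{j,i}$ contributes at most $\mathbb P(|Z_i'|<\theta)^{1/2}\le\sqrt\theta$ to this expectation. Moreover $D_{j,i}\in\{0,\pm2r\}$, so $D_{j,i}^2=2r|D_{j,i}|$. Letting $\theta\to0$ and using (12),
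$$\liminf_j\ \sigma_j^{-1}\,\mathbb ED_{j,i}^2\ge c\,r\sqrt k .$$
Summing over $i\le k$ and applying (11) gives
$$2\kappa\ge c\,rk^{3/2}=\tfrac c2\,Rk .$$
Since $k\ge n/3$, we obtain $\kappa\ge cRn$, after adjusting the universal constant. Hence $\mu=\mu^a$ satisfies the theorem for all sufficiently small $a$. ∎
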